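# Quadratic Convergence from Any Starting Point for Convex Minimization Problems with an Error Bound at One Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Fukushima, Qi and Yamashita proved that a regularized Newton method for a convex function with locally Lipschitz Hessian converges quadratically if it starts close to a solution near which a local error bound holds. We remove the condition on the starting point. A restarted version of their method, which uses no problem constants, converges quadratically from every starting point if the error bound holds near at least one solution. That solution need not be the limit of the iterates. The result extends, with R-quadratic convergence, to problems with an additional closed convex term. For smooth problems with globally Lipschitz Hessian and known constants, we also give a dimension-free iteration bound. Lower bounds for deterministic methods complement these results.

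## 1 Introduction

Let $f:R^n\to R$ be convex and twice differentiable, with gradient $g$ and locally Lipschitz Hessian $G$. Let $h:R^n\to R\cup\{+\infty\}$ be closed, proper and convex. We study the problem

$$\min F(x):=f(x)+h(x),\qquad x\in R^n. \tag{1.1}$$

Its solution set $X$ is assumed nonempty, and its optimal value is denoted by $F^*$. Our main interest is in the smooth case $h=0$. We write $B(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$.

**Definition 1.1** *A local error bound holds near $\bar x\in X$ if there are $m,r>0$ such that*

$$\|v\|\ge m\,\mathrm{dist}(x,X)\qquad\text{for all } x\in B(\bar x,r),\ v\in\partial F(x). \tag{1.2}$$

For $h=0$, Li, Fukushima, Qi and Yamashita [11], building on [19], analyzed the iteration $x_{k+1}=x_k+d_k$ with

$$\|(G(x_k)+\mu_kI)d_k+g(x_k)\|\le\alpha\mu_k\|d_k\|,\qquad \mu_k=C\|g(x_k)\|, \tag{1.3}$$

where $\alpha\in(0,1)$ and $C>0$. Their main theorem [11, Theorem 3.2] gives quadratic convergence if a local error bound holds near $\bar x$ and $x_0$ is sufficiently close to $\bar x$. Their line search version retains this rate if the bound holds near an accumulation point of the iterates.

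Yue, Zhou and So obtained such rates for composite problems [21] and for cubic regularization [22]. Mordukhovich, Yuan, Zeng and Zhang [13] improved the globalization and admitted Hölderian error bounds. Lee and Wright [10] further relaxed smoothness and treated generalized equations. These results require the error bound either at a limit point of the iterates [13] or around the whole solution set [10, 21, 22].

Both requirements are restrictive, because for $h=0$ the bound (1.2) fails near every relative boundary point of $X$ (Lemma 2.1). It can therefore hold around all of $X$ only when $X$ is affine. Moreover, the iterates may well tend to the relative boundary. Take the example from [11],

$$f(x)=\tfrac12x_1^2+\max\{|x_2|-1,0\}^4,$$

for which a local error bound holds near the origin. Consider any iteration

$$x_{k+1}=x_k-\lambda_k(G(x_k)+\mu_kI)^{-1}g(x_k),\qquad \mu_k\ge0,\quad 0\le\lambda_k\le1.$$

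If the second coordinate of $x_k$ is $1+s_k$ with $s_k>0$, then

$$s_{k+1}=s_k-\frac{4\lambda_ks_k^3}{12s_k^2+\mu_k}\ge\frac23s_k.$$

So, with exact subproblem solutions, both the line search method of [11] and cubic regularization are at best linearly convergent from a whole half-plane.

Attraction to solutions without an error bound is a known phenomenon [7], and remedies exist for particular structures. One can adjust Lagrange multipliers [6], or select a suitable dual point in polyhedral projection [5]. Interior point methods for monotone linear complementarity problems are quadratically convergent whenever a strictly complementary solution exists [20]. We know of no result of this last type for problem (1.1), even with $h=0$. The purpose of this paper is to prove one.

Our results are the following.

- For a restarted version of (1.3), the whole sequence of iterates converges to a solution, without any error bound (Theorem 4.2).
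- If a local error bound holds near some solution, convergence is R-quadratic from every starting point. For $h=0$ it is Q-quadratic, and the method eventually reduces to (1.3) with $\alpha=1/3$ (Theorem 4.3).
- Let $h=0$, let $G$ be $L$-Lipschitz, and let $R\ge\max\{r,\|x_0-\bar x\|\}$. A variant that knows $L,m,r,R$ reaches $\|g\|\le\varepsilon$ after $\log_2\log_2(1/\varepsilon)$ iterations plus a dimension-free overhead (Theorem 5.2). For bounded $LR/m$, the overhead matches a lower bound for deterministic methods in high dimension, up to a doubly logarithmic factor (Theorem 5.3).
- For $h=0$, our hypothesis means that $\mathrm{rank}\,G(x)+\dim X=n$ at some solution. If the rank and the dimension have a smaller sum, no deterministic method can guarantee a superlinear rate (Theorem 5.4).

Several ingredients are borrowed. Overrelaxed subgradient steps solve convex inequalities in finitely many iterations when the solution set has an interior point [8, 9]. The relative error test and the hyperplane projection come from Solodov and Svaiter [18]. The comparison of $\mu$ with the step length comes from [12, 15], and the return to a stored point from the watchdog technique [4]. The new ingredient is Theorem 3.4: when the Newton iteration ceases to be quadratic, it yields a hyperplane that separates its starting point from a full-dimensional ball around $\bar x$, even if $X$ has empty interior.

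Section 2 derives consequences of an error bound at one point. Section 3 studies a single run of Newton steps, and Section 4 proves the main theorem. Section 5 contains the upper and lower complexity bounds.

## 2 Preliminaries

Let $T$ be the subspace parallel to the affine hull $\mathrm{aff}\,X$. Let $P$ be the orthogonal projector onto $T$, and put $Q=I-P$. We write

$$z(x)=\mathrm{dist}(x,\mathrm{aff}\,X),$$

so that $z(x)=\|Q(x-p)\|$ for every $p\in X$.

The first lemma is essentially the convex case of the equivalence between error bounds and the Morse–Bott property [16]. We include a direct proof.

**Lemma 2.1** *Let $h=0$.*

*(i) If a local error bound holds near $\bar x$, then $\bar x$ belongs to the relative interior $\mathrm{ri}\,X$.*

*(ii) A local error bound holds near some solution if and only if $\mathrm{rank}\,G(x)+\dim X=n$ for some $x\in X$.*

**Proof** Since $g$ vanishes on the convex set $X$, we have $T\subset\ker G(x)$ for all $x\in X$. Suppose that (1.2) holds, and let $e$ be a unit normal to $X$ at $\bar x$. For $s>0$,

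$$\mathrm{dist}(\bar x+se,X)=s,\qquad g(\bar x+se)=sG(\bar x)e+o(s).$$

Hence $G(\bar x)e\ne0$. A relative boundary point has a unit normal in $T$, so (i) follows. Every vector in $T^\perp$ is normal to $X$, so $\ker G(\bar x)=T$. This is the rank condition.

Conversely, let the rank condition hold at $x$. By lower semicontinuity of the rank, $\ker G(\bar x)=T$ at a nearby point $\bar x\in\mathrm{ri}\,X$. For $y$ near $\bar x$, the projection $\hat y$ of $y$ onto $\mathrm{aff}\,X$ lies in $X$, and

$$g(y)=G(\bar x)(y-\hat y)+o(\|y-\hat y\|).$$

As $y-\hat y\in T^\perp$, this gives (1.2). ∎

We shall use the error bound in the following form.

**Assumption A** *Inequality (1.2) holds, and $B(\bar x,r)\cap\mathrm{aff}\,X\subset X$.*

If (1.2) holds, Assumption A can be arranged by moving $\bar x$ slightly into $\mathrm{ri}\,X$ and reducing $r$. For $h=0$ no change is needed, because by Lemma 2.1 (i) the interior of $B(\bar x,r)$ contains no relative boundary point of $X$.

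Given $D\ge r$ and $H>0$, set

$$c=\frac{mr}{4D},\qquad \tau=\min\Big\{\frac r4,\ \frac{c}{384H}\Big\}. \tag{2.1}$$

**Lemma 2.2** *Under Assumption A, the following statements hold.*

*(i) If $v\in\partial F(y)$, then $v^T(y-\bar x)\ge F(y)-F^*+r\|Pv\|$.*

*(ii) If $x\in B(\bar x,D)$, then $F(x)-F^*\ge c\,z(x)^2$.*

**Proof** For (i), use $F^*\ge F(y)+v^T(p-y)$ with $p=\bar x+rPv/\|Pv\|\in X$, or with $p=\bar x$ if $Pv=0$.

For (ii), we first recall why an error bound implies quadratic growth (cf. [2]). Let $x\in B(\bar x,r)$, and let $p$ minimize $F+\frac m2\|\cdot-x\|^2$. Then $m(x-p)\in\partial F(p)$. Also $p\in B(\bar x,r)$, because the proximal mapping is nonexpansive and fixes $\bar x$. By (1.2), $\mathrm{dist}(p,X)\le\|x-p\|$, so $z(x)\le2\|x-p\|$. Therefore

$$F(x)-F^*\ge F(x)-F(p)\ge m\|x-p\|^2\ge\tfrac m4z(x)^2.$$

For $x\in B(\bar x,D)$, apply this at $\bar x+\theta(x-\bar x)$ with $\theta=r/D$. Convexity yields $\theta(F(x)-F^*)\ge\frac m4\theta^2z(x)^2$. ∎

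The next lemma is the basis of our analysis. Its points $x$ and $y$ may lie far outside the ball on which the error bound holds.

**Lemma 2.3** *Let Assumption A hold. Let $x,y\in B(\bar x,D)$, $d=y-x$, $0\ne v\in\partial F(y)$ and $u=v/\|v\|$. Suppose that*

$$-u^Td\ge\tfrac45\|d\|,\qquad \|v\|\le12H\|d\|^2, \tag{2.2}$$

*and that one of the following conditions holds:*

*(a) there is $a\in\partial F(x)$ with $\|a\|\le12H\tau\|d\|$;*

*(b) $z(x)\le\|d\|/4$.*

*Then $u^T(y-\bar x)\ge\tau$.*

**Proof** Note that $d\ne0$ by (2.2). Suppose that $u^T(y-\bar x)<\tau$. Lemma 2.2 (i) gives $\|Pu\|\le\tau/r\le1/4$ and

$$F(y)-F^*\le\tau\|v\|\le12H\tau\|d\|^2\le\tfrac{c}{32}\|d\|^2.$$

Hence $z(y)\le\|d\|/4$ by Lemma 2.2 (ii). If (a) holds, then

$$F(x)-F^*\le F(y)-F^*+\|a\|\,\|d\|\le\tfrac{c}{16}\|d\|^2,$$

so (b) holds too. In either case $\|Qd\|\le z(x)+z(y)\le\|d\|/2$. It follows that

$$-u^Td\le\|Pu\|\,\|d\|+\|Qd\|\le\tfrac34\|d\|,$$

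contrary to (2.2). ∎

## 3 Quadratic Convergence and Separation Properties

For $\mu>0$, we call $d$ a *$\mu$-step at $x$* if there is $\xi\in\partial h(x+d)$ with

$$\|g(x)+(G(x)+\mu I)d+\xi\|\le\tfrac13\mu\|d\|. \tag{3.1}$$

For $h=0$ this is the inexact rule in (1.3) with $\alpha=1/3$. In terms of the monotone mapping

$$A_x(d)=g(x)+G(x)d+\partial h(x+d),$$

it says that $e-\mu d\in A_x(d)$ for some $e$ with $\|e\|\le\mu\|d\|/3$. An exact step, with $e=0$, always exists: it is the minimizer of the strongly convex model.

**Lemma 3.1** *If $d'$ is a $\mu$-step and $d$ is a $2\mu$-step at $x$, then $\|d'\|\le4\|d\|$. For fixed $x$ and $\mu$, the $2^l\mu$-steps, $l\ge0$, form a bounded set.*

**Proof** Let $a$ and $b$ be the exact steps for $\mu$ and $2\mu$. Monotonicity gives $\|d'-a\|\le\|d'\|/3$ and $\|d-b\|\le\|d\|/3$. It also gives $(2b-a)^T(a-b)\ge0$, whence $\|a\|^2+2\|b\|^2\le3\|a\|\|b\|$. This means $\|b\|\le\|a\|\le2\|b\|$. Thus

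$$\|d'\|\le\tfrac32\|a\|\le3\|b\|\le4\|d\|.$$

Since exact steps do not lengthen when $\mu$ is doubled, every $2^l\mu$-step has norm at most $\frac32\|a\|$. ∎

The following procedure starts from a point $w$. It has parameters $t,H>0$ and $\nu_0\in(0,Ht]$.

**Regularized Newton Run, RUN$(w,t,H,\nu_0)$:**

**Initialization:** Set $x^0:=w$ and $i:=0$.

**Step 1:** For $\mu=\nu_i,2\nu_i,4\nu_i,\dots$, compute a $\mu$-step $d$ at $x^i$, together with its vector $\xi$, until $H\|d\|\le\mu$. Set $y:=x^i+d$ and $v:=g(y)+\xi\in\partial F(y)$. If $v=0$, stop with the solution $y$.

**Step 2:** *Abort* the run unless

$$\|v+\mu d\|\le\tfrac12\mu\|d\|. \tag{3.2}$$

**Step 3:** If $\mu>\nu_i$, end the run and return the *cut* $u:=v/\|v\|$.

**Step 4:** *Accept* the step: set $d^i:=d$, $x^{i+1}:=y$, $v^{i+1}:=v$ and $\nu_{i+1}:=\|v\|/(3t)$. Increase $i$ by one and return to Step 1.

An *iteration* is one pass through these steps. It uses one Hessian and at most two gradients. Step 1 is finite by Lemma 3.1, and an accepted iteration solves only one subproblem.

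If $G$ is $(H/3)$-Lipschitz on the segment $[x^i,y]$, no abort occurs, since

$$\|v+\mu d\|\le\tfrac13\mu\|d\|+\tfrac H6\|d\|^2\le\tfrac12\mu\|d\|. \tag{3.3}$$

**Lemma 3.2** *Put $q_i=\nu_i/(2Ht)$, so that $q_0\le1/2$ and $\|v^i\|=6Ht^2q_i$ for $i\ge1$. Throughout a run,*

$$q_{i+1}\le q_i^2,\qquad \|x^i-w\|\le2t.$$

*If the run is infinite, then $x^i$ converges to some $x^*\in X$, and for $i\ge1$,*

$$\|x^i-x^*\|\le4t\,2^{-2^i},\qquad \|x^{i+1}-x^*\|\le4q_i\|x^i-x^*\|. \tag{3.4}$$

*If in addition $h=0$, the convergence is Q-quadratic.*

**Proof** An accepted step satisfies $\|d^i\|\le\nu_i/H=2tq_i$. By (3.2), it also satisfies $\|v^{i+1}\|\le\frac32\nu_i\|d^i\|$. Hence

$$q_{i+1}\le q_i\|d^i\|/(2t)\le q_i^2.$$

If the next step is accepted too, then

$$\|d^{i+1}\|\le2tq_{i+1}\le q_i\|d^i\|\le\tfrac12\|d^i\|.$$

As $\|d^0\|\le t$, we obtain $\|x^i-w\|\le2t$.

In an infinite run, $x^i$ therefore has a limit $x^*$, and $\|x^i-x^*\|\le2\|d^i\|\le4tq_i$. Since $v^i\to0$ and $\partial F$ has a closed graph, $x^*\in X$. For $i\ge1$ we have $q_i\le1/4$, so

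$$\|x^{i+1}-x^*\|\le2q_i\|d^i\|\le\tfrac12\|d^i\|.$$

This implies $\|d^i\|\le2\|x^i-x^*\|$, and (3.4) follows. If $h=0$, then $q_i=\|g(x^i)\|/(6Ht^2)=O(\|x^i-x^*\|)$. ∎

We call a cut *early* if it occurs with $i=0$, and *late* otherwise. When we discuss a cut, $\mu,d,y,v$ refer to the last iteration of the run.

**Lemma 3.3** *Every cut satisfies (2.2) and $\nu_i<4H\|d\|$. A late cut also satisfies $\|v^i\|\le12Ht\|d\|$ and $\|d\|\le3t$.*

**Proof** The preceding trial step $d'$ had $H\|d'\|>\mu/2$. By Lemma 3.1, $\nu_i\le\mu/2<4H\|d\|$. Then (3.2) gives $\|v\|\le\frac32\mu\|d\|\le12H\|d\|^2$. Squaring (3.2), we get

$$-2\mu v^Td\ge\|v\|^2+\tfrac34\mu^2\|d\|^2\ge\sqrt3\,\mu\|v\|\|d\|.$$

Since $\sqrt3/2>4/5$, this proves (2.2).

For a late cut, $\|v^i\|=3t\nu_i\le12Ht\|d\|$. Using $\mu\ge2\nu_i$, (3.2) and monotonicity of $\partial F$, we find

$$\nu_i\|d\|^2\le\tfrac12\mu\|d\|^2\le-v^Td\le-(v^i)^Td\le3t\nu_i\|d\|.$$

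Hence $\|d\|\le3t$. ∎

Write $w-p=(w-x^i)-d+(y-p)$. By Lemmas 3.2 and 3.3, for every $p\in X$,

$$u^T(w-p)\ge u^T(y-p)+\begin{cases}\frac45\|d\|&\text{for an early cut,}\\ -2t&\text{for a late cut.}\end{cases} \tag{3.5}$$

Moreover, $u^T(y-p)\ge0$ by convexity.

**Theorem 3.4** *Let Assumption A hold, and let $t\le\tau/3$ and $\|w-\bar x\|\le D-5t$. Suppose that $\nu_0=Ht$ or $\nu_0\ge16Hz(w)$. Then any cut returned by RUN$(w,t,H,\nu_0)$ satisfies*

$$u^T(w-\bar x)\ge t/5. \tag{3.6}$$

*A late cut also satisfies $u^T(y-\bar x)\ge\tau$.*

**Proof** For a late cut, $x^i$ and $y$ lie in $B(w,5t)\subset B(\bar x,D)$. By Lemma 3.3, Lemma 2.3 (a) applies with $x=x^i$ and $a=v^i$. Hence $u^T(y-\bar x)\ge\tau\ge3t$, and (3.5) gives (3.6).

For an early cut with $\|d\|\ge t/4$, (3.6) is immediate from (3.5). If $\|d\|<t/4$, then $\nu_0<4H\|d\|<Ht$. The assumption on $\nu_0$ now gives $z(w)\le\nu_0/(16H)\le\|d\|/4$. Lemma 2.3 (b) applies with $x=w$, and (3.6) again follows from (3.5). ∎

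## 4 A Globally and Quadratically Convergent Regularized Newton Method

We now use the cuts to move the starting point $w$ of the runs, which we call the *anchor*.

**Restarted Regularized Newton Method (RRNM):**

**Initialization:** Choose $x_0\in R^n$, $H_0>0$ and positive numbers $t_j$ with $\sum t_j=\infty$ and $\sum t_j^2<\infty$, for instance $t_j=1/(j+1)$. Set $w:=x_0$, $H:=H_0$ and $j:=0$.

**Step 1:** Execute RUN$(w,t_j,H,Ht_j)$. If it finds a solution, stop.

**Step 2:** Make one of the following updates, and return to Step 1.

- After an abort, set $H:=2H$.
- After an early cut, set $w:=w+(u^Td)u$.
- After a late cut, set $w:=w-t_ju$ and $j:=j+1$.

The sequence $\{x_k\}$ generated by RRNM consists of the points $x^i$ of all runs, in order of occurrence.

**Lemma 4.1** *Let $p\in X$, and let $w_+$ be the anchor that follows $w$. Then*

$$\|w_+-p\|^2\le\|w-p\|^2-t_j^2/25 \tag{4.1}$$

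*after an early cut, and*

$$\|w_+-p\|^2\le\|w-p\|^2-2t_ju^T(y-p)+5t_j^2 \tag{4.2}$$

*after a late cut. If there are infinitely many runs, then the anchors are bounded, $H$ is eventually constant, and $j\to\infty$.*

**Proof** For an early cut, put $\beta=-u^Td$. Lemma 3.3 gives $\|d\|>t_j/4$, so $\beta\ge t_j/5$. Since $u^T(w-p)\ge\beta$, we have $\|w_+-p\|^2\le\|w-p\|^2-\beta^2$. This proves (4.1). Expanding the square and using (3.5) proves (4.2).

Each index $j$ occurs in at most one late cut, and $\sum t_j^2<\infty$. Hence the anchors are bounded, and so is $\{x_k\}$ by Lemma 3.2.

We next bound the step $d$ that ends Step 1 of RUN at an iterate $x$. Put $s=p-x$ and $b=g(x)+G(x)s-g(p)$. These vectors are bounded over all iterates, and $b\in A_x(s)$ because $-g(p)\in\partial h(p)$. Monotonicity gives $(e-\mu d-b)^T(d-s)\ge0$ with $\|e\|\le\mu\|d\|/3$. Therefore

$$\tfrac23\mu\|d\|^2\le\tfrac43\mu\|d\|\|s\|+\|b\|(\|d\|+\|s\|).$$

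If $\|d\|\ge1$, then $\mu\ge H\|d\|\ge H_0$, and so

$$\tfrac23\|d\|\le\tfrac43\|s\|+\|b\|(1+\|s\|)/H_0.$$

Thus all points $x^i$ and $y$ lie in one ball, on which $G$ is Lipschitz. By (3.3), there are only finitely many aborts. By (4.1), there are only finitely many early cuts for each $j$. Hence $j\to\infty$. ∎

**Theorem 4.2** *For every $x_0$, RRNM either stops at a solution of (1.1) or generates a sequence that converges to a solution.*

**Proof** If some run is infinite, Lemma 3.2 applies. So suppose that there are infinitely many runs.

In a run that ends with a late cut, $\|x^1-w\|\le2t_j$ and $\|v^1\|\le\frac32Ht_j^2$. Both bounds tend to zero by Lemma 4.1. Hence the anchors of these runs have an accumulation point $x^*\in X$.

By (4.1) and (4.2), the total increase of $\|w-x^*\|^2$ from index $j$ onward is at most $5\sum_{l\ge j}t_l^2$, which tends to zero. So the whole sequence of anchors converges to $x^*$. Each iterate is within $2t_j$ of its anchor, and therefore $x_k\to x^*$. ∎

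We can now prove the main theorem.

**Theorem 4.3** *Suppose that a local error bound holds near at least one solution of (1.1), and let $x_0\in R^n$ be arbitrary. Then RRNM performs finitely many runs. Unless it stops at a solution, the following statements hold.*

*(i) The sequence $\{x_k\}$ converges to a solution $x^*$ R-quadratically and Q-superlinearly. The computed subgradients $v_k\in\partial F(x_k)$ satisfy $\|v_{k+1}\|=O(\|v_k\|^2)$.*

*(ii) If $h=0$, then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$. For all large $k$, the iteration is a single unit step of the form (1.3), with $\alpha=1/3$ and a fixed $C$.*

**Proof** Choose $\bar x,m,r$ as in Assumption A, and suppose that there are infinitely many runs. By Lemma 4.1, there is $D\ge r$ such that every anchor satisfies $\|w-\bar x\|\le D-5\sup_jt_j$. Define $\tau$ by (2.1), using the final value of $H$.

Choose $J$ so that $t_j\le\tau/3$ and $H$ has its final value whenever $j\ge J$. By Theorem 3.4 and (4.2), the late cut with index $j\ge J$ gives

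$$\|w_+-\bar x\|^2\le\|w-\bar x\|^2-2\tau t_j+5t_j^2.$$

There is such a cut for every $j\ge J$, and early cuts do not increase $\|w-\bar x\|$. Summation yields

$$2\tau\sum_{j\ge J}t_j\le D^2+5\sum_{j\ge J}t_j^2<\infty,$$

a contradiction.

So there is a last run. If it does not stop at a solution, it is infinite, and Lemma 3.2 gives the stated rates. For $h=0$, each of its steps after the first uses $\mu=\|g(x_k)\|/(3t_j)$ with $j$ fixed. ∎

The point $\bar x$ enters only the proof. The method does not know it, and no error bound is assumed near $x^*$.

## 5 Complexity Bounds

In this section $h=0$ and $G$ is $L$-Lipschitz on $R^n$, with $L>0$. For the upper bound, suppose that (1.2) holds and that $R\ge\max\{r,\|x_0-\bar x\|\}$. As noted in Section 2, Assumption A then holds. Put

$$D=3R,\qquad H=3L,\qquad t=\tau/3,\qquad \kappa=D/t,\qquad \rho=r\min\Big\{1,\frac{m}{LR}\Big\}.$$

From (2.1) we obtain

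$$\rho/41472\le t\le\rho/12,\qquad \kappa\ge36,\qquad L/c\le1/(3456t). \tag{5.1}$$

A restart of RRNM discards the accuracy already reached. This loss can be limited, because the Hessian at an accurate point locates $\mathrm{aff}\,X$.

**Lemma 5.1** *Let $x,w\in B(\bar x,D/2)$, and let $\|g(x)\|=LD^2\eta^{12}$ with $0<\eta\le\kappa^{-2}$. Put $\lambda=LD\eta^4$ and*

$$w'=x+\lambda(G(x)+\lambda I)^{-1}(w-x). \tag{5.2}$$

*Then $\|w'-\bar x\|^2\le\|w-\bar x\|^2+t^2/50$ and $z(w')\le D\eta/16$.*

**Proof** Write $G=G(x)$, $b=\bar x-x$ and $e=w'-x$. For $0<\theta<1$, monotonicity gives $g(x+\theta b)^Tb\le0$. By Taylor's formula,

$$\theta\,b^TGb\le LD^3(\eta^{12}+\theta^2/2).$$

With $\theta=\eta^6$ we get $b^TGb\le\frac32LD^3\eta^6$. Since $Ge=\lambda(w-w')$,

$$\|w'-\bar x\|^2-\|w-\bar x\|^2\le2(w'-w)^T(w'-\bar x)=\frac2\lambda e^TG(b-e)\le\frac{b^TGb}{2\lambda}.$$

The last quantity is at most $D^2\eta^2\le t^2/\kappa^2$. This proves the first inequality.

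Diagonalizing $G$ shows that $\|e\|\le D$ and $e^TGe\le\lambda D^2$. Now take $\theta=\eta^4$, so that $x\pm\theta e\in B(\bar x,D)$. Averaging Lemma 2.2 (ii) over these two points gives

$$c\big(z(x)^2+\theta^2\|Qe\|^2\big)\le f(x)-F^*+\tfrac12\theta^2e^TGe+\tfrac L6\theta^3D^3\le2LD^3\eta^{12},$$

where we used $f(x)-F^*\le D\|g(x)\|$. By (5.1) and $D\eta^2\le t$,

$$z(w')^2\le2z(x)^2+2\|Qe\|^2\le4LD^3\eta^4/c\le D^2\eta^2/864.$$

This proves the second inequality. ∎

Among the accepted points $x^i$, $i\ge1$, generated so far, call one with the least gradient norm the *record*.

**Restarted Method with Warm Starts (WRNM):** Set $w:=x_0$ and repeat the following steps.

**Step 1:** If a record $x$ exists and $\|g(x)\|=LD^2\eta^{12}$ with $\eta\le\kappa^{-2}$, define $w'$ by (5.2) and set $\nu_0:=HD\eta$. Otherwise set $w':=w$ and $\nu_0:=Ht$.

**Step 2:** Execute RUN$(w',t,H,\nu_0)$. If it finds a solution, stop. If it returns a cut $u$, set $w:=w'-\frac t5u$.

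Here $\nu_0\le Ht$ always holds, and by (3.3) no run is aborted.

**Theorem 5.2** *Under the above assumptions, let $0<\varepsilon\le L\rho^2/2$. Then WRNM finds a point with $\|g\|\le\varepsilon$ within*

$$K\Big(\frac R\rho\Big)^2\log\log\frac{3R}{\rho}+\Big\lceil\log_2\log_2\frac{L\rho^2}{\varepsilon}\Big\rceil$$

*iterations, where $K$ is an absolute constant.*

**Proof** We show by induction that all anchors $w$ lie in $B(\bar x,R)$ and all accepted points lie in $B(\bar x,D/2)$. Suppose that this holds before a run. By Lemma 5.1, $\|w'-\bar x\|\le R+t$. So the accepted points of the run lie in $B(\bar x,R+3t)\subset B(\bar x,D/2)$. The same lemma shows that $\nu_0=Ht$ or $\nu_0\ge16Hz(w')$. Thus Theorem 3.4 applies, and a cut gives

$$\|w_+-\bar x\|^2\le\|w'-\bar x\|^2-t^2/25\le\|w-\bar x\|^2-t^2/50.$$

This completes the induction. It also bounds the number of runs by $N=1+\lfloor50R^2/t^2\rfloor$.

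Let $\ell=\lceil\log_2(24\log_2\kappa)\rceil$, so that $\ell\ge5$. We claim that $x^\ell$ is a record whenever a run reaches it. By Lemma 3.2, gradient norms decrease along the accepted points of a run, and

$$\|g(x^\ell)\|=18Lt^2q_\ell\le LD^2q_0^{2^\ell}.$$

If (5.2) was not used, then $q_0=1/2$. The right-hand side is then at most $LD^2\kappa^{-24}$, which is below the gradient norm of any record from earlier runs. If (5.2) was used, then $q_0=\kappa\eta/2\le\eta^{1/2}$, and the right-hand side is at most $LD^2\eta^{12}$. This proves the claim.

Let $\gamma$ be the gradient norm at the record, divided by $18Lt^2$. It is at most $1/4$ and never increases. By the claim, each accepted step from a point $x^i$ with $i\ge\ell$ replaces $\gamma$ by at most $\gamma^2$. Since $18t^2\le\rho^2$, the required accuracy is reached after $\lceil\log_2\log_2(L\rho^2/\varepsilon)\rceil$ such steps. There are at most $(\ell+1)N$ other iterations, and (5.1) gives the stated bound. ∎

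A term of order $\log\log(1/\varepsilon)$ is unavoidable even for strongly convex functions [3]. We now show that a term of order $(R/r)^2$ is unavoidable too.

By a *deterministic method* we mean a rule that selects each query point from the behavior of $f$ in arbitrarily small neighborhoods of the earlier query points. It may thus use all derivatives that exist there. The proof combines the resisting oracle of [14] with repeated averaging as in [1].

**Theorem 5.3** *Let $L,r>0$, $R\ge5r$, $N=\lfloor R^2/(25r^2)\rfloor$, $n=2N$ and $x_0=0$. For every deterministic method there is a convex $f$ with $L$-Lipschitz Hessian such that:*

*(i) for some solution $\bar x$ with $\|\bar x\|\le R$, (1.2) holds with the given $r$ and every $m>0$;*

*(ii) $\|g\|\ge Lr^2/(144N^{9/2})$ at each of the first $N$ query points.*

**Proof** Let $\delta=r/(6N)$, and let $S\phi(x)$ be the average of $\phi$ over $B(x,\delta)$. The intersection of $B(x,\delta)$ and $B(x',\delta)$ contains a ball of radius $\delta-\|x-x'\|/2$ whenever this number is positive. So their symmetric difference has relative volume at most $n\|x-x'\|/\delta$. Thus $S\phi$ is $(nM/\delta)$-Lipschitz if $\|\phi\|\le M$.

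Averaging commutes with differentiation of Lipschitz functions. Applying the last estimate twice, we see that $S^2\psi$ has an $(n/\delta)^2$-Lipschitz Hessian whenever $\psi$ is 1-Lipschitz.

At the $k$th query point $y_k$, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k,e_1,\dots,e_{k-1}$. Put

$$a_k(x)=3r-6k\delta-e_k^Tx,\qquad \psi_k=\max\{0,a_1,\dots,a_k\},\qquad f_k=L(\delta/n)^2S^2\psi_k,$$

and answer the query according to $f_k$. Let $f=f_N$. It is convex and nonnegative, and its Hessian is $L$-Lipschitz.

On $B(y_k,3\delta)$ we have $a_k>0$ and $a_k\ge a_l$ for all $l>k$. Hence $f=f_k$ on $B(y_k,\delta)$, so all answers are consistent with $f$. Moreover, $g(y_k)$ is $L(\delta/n)^2$ times a convex combination of the orthonormal vectors $-e_l$. Such a combination has norm at least $N^{-1/2}$, which gives (ii).

Finally, let $\bar x=5r\sum_ke_k$, so that $\|\bar x\|\le R$. Since $\psi_N$ vanishes on $B(\bar x,2r)$, $f$ vanishes on $B(\bar x,r)$. This ball therefore lies in $X$, which gives (i). ∎

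Our last theorem shows that the rank condition in Lemma 2.1 (ii) cannot be relaxed. It adapts the classical argument for the optimality of bisection [17].

**Theorem 5.4** *Let $n_1,n_2\ge0$ be integers with $n_1+n_2<n$. For every deterministic method there is a convex $f$ with Lipschitz Hessian, with $\dim X=n_1$ and $\mathrm{rank}\,G=n_2$ on $X$, such that the query points $y_0,y_1,\dots$ satisfy $\mathrm{dist}(y_k,X)\ge5^{-k}/10$.*

**Proof** We take

$$f(x)=\int_0^{x_1}\varphi(s)\,ds+\frac12\sum_{i=2}^{n_2+1}x_i^2+\sum_{i=n_2+2}^{n-n_1}|x_i|^3$$

and construct a nondecreasing function $\varphi$. Let $I_0=[0,1]$. Set $\varphi=-1$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$.

Suppose that $I_k$ has length $5^{-k}$ and that $\varphi$ is defined outside its interior, with values $-25^{-k}$ and $25^{-k}$ at its left and right ends. Divide $I_k$ into five parts of length $a=5^{-k-1}$. Let $I_{k+1}$ be the second or the fourth part, whichever is farther from the first coordinate of $y_k$. That distance is at least $a/2$.

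The set $I_k\setminus I_{k+1}$ consists of two intervals, of lengths $a$ and $3a$. Make $\varphi$ negative on the left one and positive on the right one. On the shorter interval, let $|\varphi|$ decrease inward from $25^{-k}$ to $25^{-k-1}$ along the cubic with zero end slopes. On the longer one, do the same over its outer part of length $5a/6$, and keep $\varphi$ constant on the rest.

The integral of $|\varphi|$ over each of the two intervals is $13a\cdot25^{-k-1}$. Hence $\int_{I_k}\varphi=0$ for every $k$, whatever the later choices are. So $f$ is determined near $y_k$ once $I_{k+1}$ is chosen, and the query can be answered.

Let $s^*$ be the common point of the intervals $I_k$, and set $\varphi(s^*)=0$. We have $|\varphi''|\le216$ on every piece, and $\varphi'=O(5^{-k})$ on $I_k\setminus\{s^*\}$. Thus $\varphi$ has a Lipschitz derivative, $\varphi'(s^*)=0$, and $s^*$ is its only zero. The assertions about $X$, $G$ and $y_k$ follow. ∎

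## 6 Concluding Remark

For convex problems with locally Lipschitz Hessian, an error bound near one solution suffices for quadratic convergence from every starting point. The price is a finite number of restarts, at which the objective value may increase. We have not optimized the constants, and we do not know whether the dependence of Theorem 5.2 on $LR/m$ is best possible. Lemma 2.3 uses function values and an exact balance between quadratic growth and the bound $\|v\|=O(\|d\|^2)$. Extensions to monotone inclusions, or to Hölderian error bounds in the composite case, would therefore need a further argument.
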